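# Linear learning against a moving portfolio: minimax regret for price relatives in [r,1] and a class of nearly linear-time algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line portfolio; Linear learning; Dynamic regret; Universal portfolio; Minimax rate

## Abstract

Zhang, Zhang, Yang and Xu showed that a class of linear updates has regret $O(r^{-1}\sqrt{T\ln N})$ against the best constant rebalanced portfolio, for $N$ stocks, $T$ days and price relatives in $[r,1]$. We let the benchmark move a total weight $P$ and find the best possible bound. Put $\gamma=(1-r)^2/r$, $M=\min\{N,\gamma\}$ and $\varepsilon=P/T$. For all $N\ge2$, $1\le P\le T$ and $0\le r<1$, the minimax regret equals, up to absolute constant factors,

$$T\min\left\{\ln\frac1r,\ (N\gamma\varepsilon^2)^{1/3},\ \ln\left(1+\sqrt{\varepsilon M\ln\big(e+N^2\min\{1,\varepsilon/M\}\big)}\right)\right\}.$$

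We also give a class of layered linear updates that runs in nearly linear time per day. For every $P\ge0$ its tuned regret is $O\big(\sqrt{T(1+P)M\ln(1+N/\max\{M,1\})}\big)$. For $P\ge1$ the class is minimax optimal when $\gamma\le N\varepsilon$ or $\gamma\ge\max\{N,\sqrt{N/\varepsilon}\}$, which includes unrestricted markets. Elsewhere our matching upper bound may need an algorithm that is not efficient.

## 1. Introduction

Cover [2] showed that an investor can match the growth rate of the best constant rebalanced portfolio (BCRP) with no statistical model of prices. Helmbold et al. [3] obtained such a guarantee from the inexpensive update EG(η). Zhang, Zhang, Yang and Xu [1] enlarged that update to a class LF(δ), in which each weight is multiplied by any number from a prescribed interval. Their main result, Theorem 4.1 of [1], bounds the loss in logarithmic wealth relative to BCRP by

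$$\frac{\ln N}{\delta}+\frac{\delta T}{8r^2}\tag{1}$$

when all price relatives lie in $[r,1]$. This bound diverges as $r\to0$ and covers only a fixed benchmark. The authors leave changing markets as an open problem.

We improve (1) in two steps. First, we introduce a class LL(δ), for *layered linear learning*, that keeps the freedom to choose coefficients from an interval. Its bound replaces $1/r^2$ by $\min\{N,(1-r)^2/r\}$ and holds against every moving benchmark. On unrestricted markets the tuned regret is $O(\sqrt{NT(1+P)})$. For $P\ge1$ this removes a factor $\sqrt{\ln T}$ from the bound of [4], and it takes only $O(N\ln(NT))$ operations per day.

Second, we determine the minimax regret jointly in $N$, $T$, $P\ge1$ and $r$, with no logarithmic gap. In the regime where the curvature of the logarithm helps, the rate is $(N\gamma TP^2)^{1/3}$. The portfolio bound of [4] for bounded ratios is $\tilde O(Nr^{-1}T^{1/3}P^{2/3})$, although it comes from a tractable algorithm and ours does not.

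Section 2 fixes notation and reviews earlier work. Section 3 describes LL(δ), and Section 4 proves the upper and lower bounds. Section 5 compares the rates, and Section 6 concludes.

## 2. Formal notations and literature review

Let $\Delta$ be the simplex of portfolios on $N\ge2$ stocks. On day $t=1,\dots,T$, an on-line algorithm chooses $\mathbf w^t\in\Delta$ from past data. Its wealth is then multiplied by $\mathbf w^t\cdot\mathbf x^t$, where $\mathbf x^t\in[r,1]^N$ is nonzero. For a benchmark $\mathbf u=(\mathbf u^1,\dots,\mathbf u^T)\in\Delta^T$, define the regret and the path length by

$$R_T(\mathbf u)=\sum_{t=1}^T\ln\frac{\mathbf u^t\cdot\mathbf x^t}{\mathbf w^t\cdot\mathbf x^t},\qquad P(\mathbf u)=\frac12\sum_{t=2}^T\|\mathbf u^t-\mathbf u^{t-1}\|_1 .$$

Rescaling $\mathbf x^t$ does not affect these ratios. Thus $r$ only bounds the ratio of the worst to the best stock on each day, and $r=0$ is no restriction. With $\mathbf u^0=\mathbf 0$,

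$$\sum_{t,i}(u_i^t-u_i^{t-1})_+=1+P(\mathbf u).\tag{2}$$

The minimax regret $R^*=R^*(N,T,P,r)$ is the infimum, over on-line algorithms, of the supremum of $R_T(\mathbf u)$ over all markets and all benchmarks with $P(\mathbf u)\le P$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Put $\gamma=(1-r)^2/r$, with $\gamma=\infty$ if $r=0$, and $g_i^t=x_i^t/(\mathbf w^t\cdot\mathbf x^t)$. Every multiple $\tilde{\mathbf w}$ of $\mathbf w^t$ satisfies

$$\sum_i\tilde w_i(g_i^t-1)=0.\tag{3}$$

If $r>0$, then $g_i^t\in[r,1/r]$, and every $g$ in this interval satisfies

$$(g-1)^2\le\gamma g,\qquad g-1\ge-\min\{1,\sqrt\gamma\}.\tag{4}$$

Moreover, every algorithm has $R_T(\mathbf u)\le T\ln(1/r)$, and $\ln(1+\gamma)\le\ln(1/r)\le\sqrt\gamma$.

For constant benchmarks, regret $O(N\ln T)$ is attainable [2], also in polynomial time [5,6]. Among inexpensive updates, Soft-Bayes [7] gives $O(\sqrt{NT\ln N})$ and $O(\sqrt{T\ln N/r})$, and log-barrier mirror descent gives $\tilde O(\sqrt{NT})$ [8]. We do not improve the logarithmic bounds for constant benchmarks.

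Switching benchmarks were studied by Singer [9] and in [7]. Projected and fixed-share updates [10,11], applied to linearized losses, give $O(r^{-1}\sqrt{T(1+P)\ln(NT)})$.

The closest work is that of Y.-J. Zhang, Wang, Zhao and Jamieson [4]. For $r=0$ they prove the upper bound $O(N\ln T+\sqrt{NTP\ln T})$ by aggregating restarted logarithmic-regret algorithms. For $T>2N$ they prove a lower bound of order $\min\{T,\sqrt{NTP}\}$. For bounded ratios they obtain $\tilde O(Nr^{-1}(1+T^{1/3}P^{2/3}))$.

The exponents in $T^{1/3}P^{2/3}$ for exp-concave losses are due to Baby and Wang [12]. Li et al. [13] determine the dimension factor $N^{1/3}$, up to logarithms, for Euclidean path length and gradients of bounded Euclidean norm. Portfolio gradients can have Euclidean norm of order $\sqrt N$ even for fixed $r$, so that result does not give the rates proved here.

Several of our tools come from earlier work.

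- The coefficient $1+\delta\xi$ is the Prod update [14,7], and clipping weights in order to track a moving target follows [10].
- Playing in proportion to nonnegative scores, so that (3) applies, is the device of regret matching [15].
- Splitting a scalar decision into levels is related to the fractional algorithm of Bansal et al. [16].
- Mixing over coarse descriptions while a first-order method learns the remainder follows the chaining idea of Gaillard and Gerchinovitz [17].
- Our lower bounds use independent blocks as in [4], Fano's inequality [18], and a sign-pattern construction as in [19].

## 3. On-line portfolio selection algorithm LL(δ)

The difficulty is that $g_i^t$ can be very large. However, once a benchmark holds weight $s$ in a stock, additional weight increases its logarithmic return at rate at most $1/s$. We therefore divide the weight of each stock into dyadic layers. Each layer has its own *account*, which learns from $g_i^t$ truncated at the level appropriate to that layer.

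The parameters are $0<M\le N$ and $0<\delta\le1/(10\max\{M,\sqrt M\})$. We require $M=N$ or $M\ge\gamma$, so the choice $M=N$ is valid on every market. Put

$$\mu=\frac{\max\{M,1\}}N,\qquad\tau=\frac{\delta M}N,\qquad K=\lceil\log_2(1/\tau)\rceil,\qquad s_k=2^{-k}.$$

**The steps of LL(δ):**

- *Initialization.* Set $y_{ik}^1=\mu s_k$ for $1\le i\le N$ and $1\le k\le K$.
- *Normalization.* On day $t$, choose $\mathbf w^t$ proportional to
$$\tilde w_i^t=8\tau+\sum_{k=1}^K(y_{ik}^t-\mu s_k).$$
- *Iteration.* Put $g_{ik}^t=\min\{g_i^t,2^k\}$ and $\xi_{ik}^t=g_{ik}^t-1$. Choose any coefficient
$$c_{ik}^t\in\left[\exp\left(\frac{\delta\xi_{ik}^t}{1+\delta\xi_{ik}^t}\right),\ 1+\delta\xi_{ik}^t\right].$$
Let $y_{ik}^{t+1}$ be the point of $[\mu s_k,(1+\mu)s_k]$ nearest to $c_{ik}^ty_{ik}^t$.

The number $g_{ik}^t$ lies between $1$ and $g_i^t$, so (4) applies to it when $r>0$. In all cases $\delta\xi_{ik}^t\ge-1/10$. The coefficient interval is nonempty because $y/(1+y)\le\ln(1+y)$, and it has positive length unless $\xi_{ik}^t=0$. One day costs $O(NK)$ operations.

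## 4. Competitive analysis

We begin with a single account.

**Lemma 4.1.** *Let $0<\alpha<\beta$, $\delta>0$ and $\delta\xi_t\ge-1/10$. Let $y_1=\alpha$, and let $y_{t+1}$ be the point of $[\alpha,\beta]$ nearest to $c_ty_t$, where $\exp(\delta\xi_t/(1+\delta\xi_t))\le c_t\le1+\delta\xi_t$. For any $z_1,\dots,z_n\in[0,\beta-\alpha]$, with $z_0=0$,*

$$\sum_{t=1}^n(\alpha+z_t-y_t)\xi_t\le\frac{\ln(\beta/\alpha)}\delta\sum_{t=1}^n(z_t-z_{t-1})_++\frac{10\delta}9\sum_{t=1}^n(\alpha+z_t)\xi_t^2 .$$

**Proof.** Put $v_t=\alpha+z_t$. The function $y\mapsto y-v_t\ln y$ decreases up to $v_t$ and increases afterwards, so clipping to $[\alpha,\beta]$ cannot increase it. Hence

$$y_{t+1}-y_t-v_t\ln\frac{y_{t+1}}{y_t}\le(c_t-1)y_t-v_t\ln c_t\le\delta(y_t-v_t)\xi_t+\frac{10}9\delta^2v_t\xi_t^2 .$$

Let $\phi_t=\ln(\beta/y_t)\in[0,\ln(\beta/\alpha)]$. Summation by parts gives

$$\sum_t\Big(y_t-y_{t+1}+v_t\ln\frac{y_{t+1}}{y_t}\Big)=\Big(\alpha-y_{n+1}+\alpha\ln\frac{y_{n+1}}\alpha\Big)+\sum_t(z_t-z_{t-1})\phi_t-z_n\phi_{n+1}.$$

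The first bracket and the last term on the right are nonpositive. The remaining sum is at most $\ln(\beta/\alpha)\sum_t(z_t-z_{t-1})_+$. □

The next theorem is our replacement for (1).

**Theorem 4.2.** *Let $0<M\le N$, with $M=N$ or $M\ge\gamma$, and put $\Lambda=\ln(1+N/\max\{M,1\})$. For every choice of coefficients, LL(δ) has the following properties.*

*(i) If $0<\delta\le1/(10\max\{M,\sqrt M\})$, then every benchmark satisfies*

$$R_T(\mathbf u)\le\frac{2\Lambda(1+P(\mathbf u))}\delta+13\,\delta MT .$$

*(ii) Let $P\ge0$, $E=M\Lambda(1+P)/T$ and $\delta=\min\{1,\sqrt M,\sqrt E\}/(10M)$. If $P(\mathbf u)\le P$, then*

$$R_T(\mathbf u)\lesssim T\ln(1+\sqrt E)\le\sqrt{T(1+P)M\Lambda}.$$

**Proof.** (i) We prove the stronger statement that, for every $S\ge1$,

$$R_T(\mathbf u)\le T\ln S+\frac{2\Lambda(1+P(\mathbf u))}{S\delta}+13\,\delta MT.\tag{5}$$

Put $\mathbf v^t=\mathbf u^t/S$ and $V=(1+P(\mathbf u))/S$. Let $v_{ik}^t$ be the length of $[0,v_i^t]\cap[s_k,2s_k]$. We omit the day index when it is fixed, and write

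$$\Gamma=\sum_ig_i,\qquad H=\sum_{i,k}v_{ik}g_{ik},\qquad Y=H+\tau\Gamma .$$

Define $h(y)=y$ for $0\le y\le1$ and $h(y)=1+\ln y$ for $y\ge1$. This function is concave with $h(0)=0$, hence subadditive, and $\ln y\le h(y)-1$. Since $s_K\le\tau$,

$$\ln(\mathbf v\cdot\mathbf g)\le\sum_ih(v_ig_i)-1=\sum_i\int_0^{v_i}\min\{g_i,1/s\}\,ds-1\le Y-1.\tag{6}$$

Next we claim that

$$\sum_ks_k\xi_{ik}^2\le\min\{1,M\}(3g_i+1).\tag{7}$$

If $M<1$, then $M\ge\gamma$, and (7) follows from (4). Otherwise, since $\xi_{ik}^2\le g_{ik}^2+1$, it suffices to show $\sum_ks_kg_{ik}^2\le3g_i$. For $g_i\le2$ this sum is at most $g_i^2\le2g_i$. For $2^j\le g_i<2^{j+1}$ with $j\ge1$, it is at most $2^{j+1}+2^{-j}g_i^2\le3g_i$. This proves (7).

Apply Lemma 4.1 to each account, with $z_t=v_{ik}^t$. The layers are disjoint, so by (2) their total upward movement is at most $V$. Therefore

$$\sum_{t,i,k}v_{ik}^t\xi_{ik}^t-\sum_{t,i,k}(y_{ik}^t-\mu s_k)\xi_{ik}^t\le\frac{\Lambda V}\delta+\frac{10\delta}9\sum_{t,i,k}(\mu s_k+v_{ik}^t)(\xi_{ik}^t)^2.\tag{8}$$

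We estimate the three sums one day at a time. The first is at least $H-1$. By $\xi_{ik}\le g_i-1$ and (3), the second is at most $-8\tau(\Gamma-N)$. In the third, (7) gives

$$\frac{10\delta}9\sum_{i,k}\mu s_k\xi_{ik}^2\le\frac{10}9\tau(3\Gamma+N).$$

If $M=N$, the terms containing $v_{ik}$ obey the same bound, because $v_{ik}\le s_k=\mu s_k$. If $M<N$, then (4) bounds them by $\kappa H$, where $\kappa=10\delta M/9\le1/9$. In both cases (8) yields

$$\sum_t\Big(H_t-1+\Big(8-\frac{20}3\Big)\tau\Gamma_t\Big)\le\frac{\Lambda V}\delta+\Big(8+\frac{20}9\Big)\delta MT+\kappa\sum_tH_t .$$

Since $8-20/3\ge1$ and $H_t\le Y_t$,

$$(1-\kappa)\sum_t(Y_t-1)\le\frac{\Lambda V}\delta+\frac{34}3\delta MT .$$

Divide by $1-\kappa\ge8/9$ and apply (6). This proves (5), and $S=1$ gives (i).

(ii) With $\eta=10\delta M$, inequality (5) gives

$$R_T(\mathbf u)\le T\Big(\ln S+\frac{20E}{S\eta}+1.3\,\eta\Big).\tag{9}$$

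If $E\le\min\{1,M\}$, then $\eta=\sqrt E$, and we take $S=1$. If $M\ge1$ and $E>1$, then $\eta=1$, and we take $S=E$. In the remaining case $\gamma\le M<\min\{1,E\}$, and every algorithm has regret at most $T\sqrt M\lesssim T\ln(1+\sqrt E)$. □

For $P=0$ and $M=\min\{N,\gamma\}$, part (ii) gives

$$R_T(\mathbf u)\lesssim\min\big\{\sqrt{NT},\ (1-r)\sqrt{T\ln N/r}\big\}.$$

Up to an absolute constant, this is never larger than the optimized bound (1). It is smaller by an unbounded factor both as $r\to0$ and as $r\to1$.

The tuning above uses $T$, $P$ and $r$. A staged version needs none of them.

**Theorem 4.3.** *There is an algorithm that depends only on $N$, uses $O(N\ln^3(Nt))$ operations on day $t$, and satisfies, for all $T$, $r$ and $\mathbf u$,*

$$R_T(\mathbf u)\lesssim T\ln\Big(1+\sqrt{Q(1+P(\mathbf u))/T}\Big),$$

*where $Q=M_r\ln(1+N/M_r)\le N$ and $M_r=\min\{N,1/r\}$. In particular, it is a universal portfolio on unrestricted markets.*

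**Proof.** Stage $j\ge0$ has $n=2^j$ days. At its start, divide the wealth equally among new copies of LL($\eta/(10M)$). Here $M$ ranges over $N$ and the powers $1,2,4,\dots$ below $N$, and $\eta$ ranges over $1,\frac12,\dots,2^{-j}$. Every copy is well defined because $M\ge1$. No wealth moves between copies during the stage.

There are at most $(j+1)(2+\log_2N)$ copies, each with $K=O(\ln(Nn))$. This gives the running time. The regret relative to the best copy is at most the logarithm of the number of copies.

Put $F(n)=n\ln(1+\sqrt{Q(1+P(\mathbf u))/n})$. Some $M$ in the grid lies in $[M_r,2M_r]$ and meets the hypothesis of Theorem 4.2. For this $M$ we have $Q\le M\Lambda\le2Q$. Since $Q\ge\ln(1+N)>1$, the grid also contains $\eta$ within a factor two of $\min\{1,\sqrt E\}$, where $E=M\Lambda(1+P(\mathbf u))/n$. By (9), this copy has regret $O(F(n))$ on every initial part of the stage.

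The cost of dividing the wealth is also $O(F(n))$, because $F(n)\ge\ln(1+\sqrt{nQ})$. Finally, $F(n)/\sqrt n$ is increasing, so the sum of $F(2^j)$ over $2^j\le T$ is $O(F(T))$. □

When $\gamma$ is finite and the benchmark moves slowly, a smaller regret is possible. The idea is to run only those accounts whose layers are close to the benchmark, and to guess which ones they are.

**Theorem 4.4.** *Let $0<r<1$, $0<a\le1$ and $a\gamma\le1$. There is an on-line algorithm, not claimed to be efficient, such that every benchmark satisfies*

$$R_T(\mathbf u)\lesssim\frac{1+P(\mathbf u)}a\ln(e+Na)+Ta\gamma\min\{1,Na\}.$$

**Proof.** Put

$$\delta=\frac a{10},\qquad\kappa=\frac{a\gamma}9,\qquad\mu=\min\Big\{1,\frac1{Na}\Big\},\qquad L=\Big\lceil\frac1{\kappa a}\Big\rceil\le\frac2{\kappa a}.$$

For each stock $i$ and each integer $0\le k<1/a$, attach to the layer $[ka,(k+1)a]$ an account $y_{ik}\in[\mu a,(1+\mu)a]$, initially equal to $\mu a$. Divide time into blocks of $L$ days.

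*Guided strategies.* A *guide* assigns a finite word in $\{+1,-1\}$ to each stock and each block. The successive words of a stock are the steps of an integer walk that starts at $0$. Let $j^-$ and $j^+$ be the extreme positions of this walk during the current word, including its starting position. Throughout the block:

- layers with $k<j^--1$ are *full* and hold $p_{ik}=a$;
- layers with $k>j^+$ are *empty* and hold $p_{ik}=0$;
- all other layers are *active* and hold $p_{ik}=y_{ik}/(1-\kappa)-\mu a>0$.

The guided strategy invests in proportion to $\tilde w_i=\sum_kp_{ik}$, or uniformly if all these sums vanish. Only active accounts are updated. They follow Lemma 4.1 with coefficient $1+\delta\xi_i$, where $\xi_i=g_i-1$ is computed from the strategy's own portfolio.

Draw the words independently, giving each word of length $l$ the probability $(1-\mu/2)(\mu/4)^l$. These probabilities sum to one. Our algorithm plays the wealth-weighted average of the guided portfolios, so its wealth is the expected wealth of a random guide.

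*A guide for the benchmark.* Interpolate $u_i^t/a$ linearly in time, starting from $0$ at time $0$, and record the integer most recently visited. This record moves by steps $\pm1$ and is always at distance less than one from the interpolated path. Let the word of a block consist of the steps made after the last day of the previous block, up to the last day of this block.

Each step requires a movement of at least $a$ in $u_i$. The total number of letters is therefore

$$n\le(1+2P(\mathbf u))/a .$$

Let $u_{ik}^t$ be the length of $[0,u_i^t]\cap[ka,(k+1)a]$. During a block, $u_i^t/a\in(j^--1,j^++1)$, so $p_{ik}^t=u_{ik}^t$ on every inactive layer. By $\ln y\le y-1$ and (3), the regret of this guided strategy is at most

$$\sum_{t,i}(u_i^t-\tilde w_i^t)\xi_i^t=\sum_{\rm active}(u_{ik}^t-p_{ik}^t)\xi_i^t,$$

where the last sum runs over active triples $(t,i,k)$.

Apply Lemma 4.1 to each account on its active days. Passing to a subsequence does not increase upward movement. By (4), $\frac{10\delta}9\xi_i^2\le\kappa(\xi_i+1)$. Move the resulting multiple of $\xi_i$ to the left side and divide by $1-\kappa\ge8/9$. This gives

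$$\sum_{\rm active}(u_{ik}^t-p_{ik}^t)\xi_i^t\le\frac98\Big[\frac{(1+P(\mathbf u))\ln(1+1/\mu)}\delta+\kappa\sum_{\rm active}(\mu a+u_{ik}^t)\Big].$$

A word of length $l$ activates at most $l+2$ layers. Each contributes at most $\mu a+\min\{a,u_i^t\}\le2a$ per day. Hence

$$\kappa\sum_{\rm active}(\mu a+u_{ik}^t)\le2\kappa anL+4\kappa T\min\{1,Na\}\le4n+4\kappa T\min\{1,Na\}.$$

Finally, the negative logarithm of the probability of these $N\lceil T/L\rceil$ words is at most

$$n\ln\frac4\mu+\mu N\Big(1+\frac TL\Big)\le n\ln\frac4\mu+\frac1a+\kappa T\min\{1,Na\}.$$

Adding this cost to the regret of the guided strategy proves the theorem. □

We now turn to lower bounds. For $0<a\le1$ define

$$A(a)=\frac{\ln(e+Na)}a,\qquad B(a)=\min\{1,Na\}\cdot\min\{\ln(1+a\gamma),\ \ln(e+Na)\}.$$

**Theorem 4.5.** *Let $0<r<1$, $1\le P\le T$ and $\varepsilon=P/T$. For every $0<a\le1$,*

$$T\min\{\varepsilon A(a),B(a)\}\lesssim R^*\lesssim T\big(\varepsilon A(a)+B(a)\big).$$

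**Proof.** *Upper bound.* If $a\gamma\le1$, use Theorem 4.4. If $a\gamma>1$, use (5) with $M=\min\{N,\gamma\}>1$, as follows.

- If $Na\le1$, then $M=N$ and $B(a)\gtrsim Na$. Take $\delta=a/10$ and $S=1$.
- If $Na>1$, then $Ma>1$, $\Lambda\le\ln(1+Na)$ and $B(a)\ge\ln(1+Ma)$. Take $\delta=1/(10M)$ and $S=Ma$.

*The market for the lower bound.* Put $f=\min\{r,1/2\}$ and $\theta=(1-r)/3$. On each day set

$$x_N=1,\qquad x_i=1-\theta+\theta b_i/f\quad(i<N),\qquad b_i\in\{0,1\}.$$

Since $\theta r/f\le(1-r)(1-\theta)$, these vectors lie in $[r,1]^N$ after rescaling.

Let $\mathbb P_0$ make all bits independent Bernoulli($f$) variables. Every $x_i$ then has mean one. Thus the final wealth $W$ of an algorithm and the final wealth $W_{\mathbf u}$ of a fixed benchmark are probability densities with respect to $\mathbb P_0$.

Under $W_{\mathbf u}\mathbb P_0$ the days are independent. On day $t$, at most one bit is forced to equal $1$, bit $i$ being chosen with probability $\theta u_i^t$, and the other bits follow $\mathbb P_0$. Draw a random benchmark $\mathbf U$ with $P(\mathbf U)\le P$, and then draw the bits from $W_{\mathbf U}\mathbb P_0$. Nonnegativity of relative entropy gives

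$$R^*\ge\inf_W\mathbb E\ln(W_{\mathbf U}/W)\ge I(\mathbf U;\text{bits}),\tag{10}$$

where $I$ denotes mutual information.

*The benchmark.* Put

$$k=\min\{N-1,\lfloor1/a\rfloor\},\qquad m=\lceil N/k\rceil,\qquad\ell=\lceil ka/\varepsilon\rceil\le T .$$

Then $\frac12\min\{1,Na\}\le ka\le1$ and $m\ge\max\{2,Na\}$. Among the first $N-1$ stocks, form $k$ disjoint groups of $m-1$ stocks. Form $\lfloor T/\ell\rfloor$ blocks of $\ell$ days.

For each group and block, draw an independent uniform label $J\in\{0,\dots,m-1\}$. The benchmark gives weight $a$ to stock $J$ of the group, or to no stock of the group if $J=0$. It puts the remaining weight on stock $N$, and it stays constant after the last block. Thus $P(\mathbf U)\le kaT/\ell\le P$.

Let $I_n$ be the information about one label contained in $n$ days of its group's bits. Given the label, these days are independent and identically distributed, so $I_n$ is nondecreasing and subadditive. Since the labels are independent, (10) gives, for every integer $L\ge1$,

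$$R^*\ge k\lfloor T/\ell\rfloor I_\ell\gtrsim Tk\,I_L\min\{1/\ell,1/L\}.\tag{11}$$

*Recovering a label.* Put

$$d=\frac{\theta a}4,\qquad\lambda=\min\{\ln(1+d/f),\ln m\},\qquad L=\Big\lceil\frac{40\ln m}{d\lambda}\Big\rceil\le\frac{41\ln m}{d\lambda}.$$

The labelled stock has bit mean at least $f+2d$, and the others have mean $f$. Select a stock if its bits sum to at least $L(f+d)$ over $L$ days.

By Chernoff's bound, an unlabelled stock is selected with probability at most $\exp(-\frac12Ld\ln(1+d/f))\le m^{-20}$. By stochastic monotonicity and Chebyshev's inequality, the labelled stock is missed with probability at most

$$\frac{f+2d}{Ld^2}\le\frac1{Ld\ln(1+d/f)}+\frac2{Ld}\le\frac1{40\ln2}+\frac1{20}.$$

The label is therefore recovered with error probability below $0.1$. Fano's inequality gives $I_L\ge0.9\ln m-0.33\ge0.4\ln m$. Since $d\lambda\le\ln m$, inequality (11) yields

$$R^*\gtrsim T\min\{(\varepsilon/a)\ln m,\ kd\lambda\}.$$

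If $r\le1/2$, then $d\ge a/24$ and $d/f\ge a\gamma/12$. If $r>1/2$, then $d\lambda\ge d^2\gtrsim a^2\gamma$. In both cases $d\lambda\gtrsim a\min\{\ln(1+a\gamma),\ln m\}$. The bounds $\ln m\gtrsim\ln(e+Na)$ and $ka\gtrsim\min\{1,Na\}$ complete the proof. □

Optimizing over $a$ leads to our main result.

**Theorem 4.6.** *Let $N\ge2$, $1\le P\le T$ and $0\le r<1$. Put $\varepsilon=P/T$ and $M=\min\{N,\gamma\}$. Then $R^*\asymp T\min\{\rho_1,\rho_2,\rho_3\}$, where*

$$\rho_1=\ln\frac1r,\qquad\rho_2=(N\gamma\varepsilon^2)^{1/3},\qquad\rho_3=\ln(1+\sqrt Z),$$

$$Z=\varepsilon M\ln\big(e+N^2\min\{1,\varepsilon/M\}\big).$$

**Proof.** Suppose first that $r>0$, and write $\rho=\min\{\rho_1,\rho_2,\rho_3\}$.

*Case 1: $\varepsilon A(1)\le B(1)$.* By continuity, some $a\in(0,1]$ satisfies $\varepsilon A(a)=B(a)$. Call this value $b$. Theorem 4.5 gives $R^*\asymp Tb$, and $b\le\ln(1+\gamma)\le\rho_1$. It remains to show $\min\{\rho_2,\rho_3\}\asymp b$.

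Put $p=Na$, $q=\gamma a$, $m=\min\{p,q\}$ and $\lambda=\ln(e+p)$. Then $\varepsilon=ab/\lambda$ and $b\le m\lambda$. In particular $\varepsilon/M\le1$, and

$$\Big(\frac{\rho_2}b\Big)^3=\frac{pq}{b\lambda^2},\qquad Z=\frac{mb}\lambda\ln\Big(e+\frac{p^2b}{m\lambda}\Big).$$

If $p\le1$, then $\lambda\asymp1$ and $b\asymp p\min\{1,q\}$. Thus $(\rho_2/b)^3\asymp\max\{1,q\}$ and $\rho_3\asymp\sqrt{mb}\gtrsim b$. For $q\le1$ we get $\rho_2\asymp b$. For $q>1$ we get $m\asymp b$, and hence $\rho_3\asymp b$.

If $p>1$, then $b\asymp\ln(1+m)$ and $(\rho_2/b)^3=(p/\lambda^2)(q/b)\gtrsim1$. Since $\ln(1+y)/y$ decreases, $p\lesssim p^2b/(m\lambda)\le p^2$. Therefore $Z\asymp m\ln(1+m)$ and $\rho_3\asymp\ln(1+m)\asymp b$.

*Case 2: $\varepsilon A(1)>B(1)$ and $r\le1/2$.* Here $M\ge1/2$ and $B(1)\asymp\ln(1+M)$. Theorem 4.5 with $a=1$ gives $R^*\gtrsim TB(1)$. The uniform portfolio has regret at most $T\ln\min\{N,1/r\}\lesssim TB(1)$.

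We have $\rho_1\asymp\ln(1+\gamma)$ and $\rho_3\lesssim\ln N$, so $\rho\lesssim B(1)$. Conversely, $\varepsilon\gtrsim\ln(1+M)/\ln N$. This gives $\rho_2^3\gtrsim M$. It also gives $N^2\min\{1,\varepsilon/M\}\ge N\varepsilon\gtrsim N/\ln N$, and hence $Z\gtrsim M\ln(1+M)$. Thus $\rho\asymp B(1)$.

*Case 3: $\varepsilon A(1)>B(1)$ and $r>1/2$.* Put $\theta=(1-r)/3$. Now $M=\gamma\asymp\theta^2\asymp B(1)$, $\rho_1\asymp\theta$ and $\varepsilon\gtrsim\gamma/\ln N$. It follows that $Z\asymp\varepsilon\gamma\ln N$ and $\rho_2^6/Z^3\gtrsim N^2/\ln^4N\gtrsim1$. Hence

$$\rho\asymp\theta\min\{1,\sqrt{\varepsilon\ln N}\}.$$

The upper bound follows from Theorem 4.2(ii) and $R^*\le T\rho_1$.

For the lower bound, put $\ell=\lceil1/\varepsilon\rceil\le T$, $j=\min\{\ell,\lfloor\log_2N\rfloor\}$ and $\zeta=\sqrt{j/\ell}$, so that $\rho\asymp\theta\zeta$. If $\theta>\zeta/4$, Theorem 4.5 with $a=1$ already gives $R^*\gtrsim T\theta^2\gtrsim T\theta\zeta$.

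Suppose $\theta\le\zeta/4$. Index $2^j$ of the stocks by sign vectors $\mathbf s\in\{-1,1\}^j$. Form $\lfloor T/\ell\rfloor$ blocks of $\ell$ days, and split each into $j$ parts of length at least $\ell/(2j)$. On day $t$ of part $h$, stock $\mathbf s$ has price relative $1+\theta s_he_t$, where the $e_t$ are independent uniform signs. All other price relatives equal one. These vectors lie in $[r,1]^N$ after rescaling.

Every algorithm has expected wealth one, so its expected logarithmic wealth is at most zero. The benchmark that holds the best stock in each block has path length at most $T/\ell\le P$. Use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ and Khintchine's inequality $\mathbb E|e_1+\dots+e_n|\ge\sqrt{n/2}$. The expected logarithmic gain of this benchmark in one block is at least

$$\tfrac12\theta\sqrt{j\ell}-\ell\theta^2\ge\tfrac14\ell\theta\zeta .$$

Thus $R^*\gtrsim T\theta\zeta$.

Finally, let $r=0$, so that $\rho=\rho_3$. The upper bound is Theorem 4.2(ii) with $M=N$. The lower bound follows by letting $r\downarrow0$, because $R^*$ is nonincreasing in $r$. □

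## 5. Comparative analysis

We first identify two ranges in which the inexpensive algorithm is optimal.

**Corollary 5.1.** *Let $1\le P\le T$ and $0\le r<1$. Suppose $\gamma\le N\varepsilon$ or $\gamma\ge\max\{N,\sqrt{N/\varepsilon}\}$. Then LL(δ), tuned as in Theorem 4.2(ii) with $M=\min\{N,\gamma\}$, has worst-case regret $O(R^*)$ for every choice of coefficients.*

**Proof.** Its regret is $O\big(T\min\{\rho_1,\ln(1+\sqrt{\varepsilon M\Lambda})\}\big)$. In both ranges $Z\ge\varepsilon M\Lambda$. In the first range, $\rho_2^6=(\varepsilon\gamma)^3N^2\varepsilon/\gamma\ge N(\varepsilon M)^3\gtrsim(\varepsilon M\Lambda)^3$. In the second, $\rho_2\ge\sqrt{N\varepsilon}\ge\sqrt{\varepsilon M\Lambda}$. Now apply Theorem 4.6. □

Table 1 evaluates Theorem 4.6 for benchmarks with $1\le P\le T/N$. The comparison is between worst-case guarantees, and we report no experiments on market data.

**Table 1.** Minimax regret for $1\le P\le T/N$.

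| Range of $\gamma$ | Order of $R^*$ | An earlier upper bound |
|---|---|---|
| $\gamma\le N^2\varepsilon$ | $\sqrt{\gamma TP\ln(e+N^2\min\{1,\varepsilon/\gamma\})}$ | $O(r^{-1}\sqrt{TP\ln(NT)})$, from [11] |
| $N^2\varepsilon\le\gamma\le\sqrt{N/\varepsilon}$ | $(N\gamma TP^2)^{1/3}$ | $\tilde O(Nr^{-1}T^{1/3}P^{2/3})$ [4] |
| $\gamma\ge\sqrt{N/\varepsilon}$ | $\sqrt{NTP}$ | $O(N\ln T+\sqrt{NTP\ln T})$ [4] |

In this range of $P$, the lower bound $r$ on the price relatives begins to help when it exceeds the order $\sqrt{P/(NT)}$. The $T^{1/3}$ rate then applies until $\gamma$ falls to $N^2P/T$. Below that point the number of stocks enters only through a logarithm.

## 6. Conclusions

We have extended the guarantee of [1] to moving benchmarks and improved its dependence on $r$, using a class of updates that retains a choice of coefficients and runs in nearly linear time. For every $1\le P\le T$ and $0\le r<1$, we have determined the minimax regret up to absolute constants.

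Three limitations remain. The algorithm of Theorem 4.4 averages over infinitely many guides, and we do not know whether its rate can be attained in polynomial time. For $P<1$ our upper bounds hold but need not be optimal. Finally, our model ignores transaction costs.
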